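# Approximating the Optimal Strategy to Commit To When the Follower's Payoffs Are Independent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford, Conitzer and Munagala showed that the optimal strategy to commit to against a list of follower types is inapproximable, even with two follower actions. They left open the Bayesian problem in which each follower payoff is drawn from a range. We give a randomized polynomial-time approximation scheme, with additive error, for any fixed number $k$ of follower actions and any prior under which the rows of the follower's matrix are independent. The rows may have arbitrary distributions, known only through samples, and the follower best-responds exactly. For independent uniform ranges, the exponent of the running time is $O(k^2+k\log(1/\epsilon))$. We then show that the problem is NP-hard to approximate if $k$ is unbounded or the ranges are linked, and that for arbitrary independent rows it is NP-hard to reach inverse-polynomial error.

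## 1 Introduction

In a Stackelberg game, a leader announces a mixed strategy and a follower best-responds. If the follower's payoffs are known, the leader can optimize by linear programming [3]. In applications they are uncertain. The usual remedy is to list possible payoff matrices, or *types*, together with their probabilities. Letchford, Conitzer and Munagala [11] proved that with $\tau$ types, the optimal commitment is NP-hard to approximate within a factor $\tau^{1-\epsilon}$, even if the follower has two actions.

It is often easier to describe uncertainty one payoff at a time. For this reason, [11] introduced a model with a range for each follower payoff, and a second model in which the ranges are linked. That paper studied the worst case over the ranges and named the Bayesian case as an open direction.

To see what is new in the Bayesian case, consider a game with $d$ rows of the following form. Each follower payoff in column L is drawn independently and uniformly from its range.

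| | L | R |
|---|---|---|
| row $i$ | $1,\ [\delta-1,\ \delta+1]$ | $0,\ 0$ |

If $\delta=d^{-1/4}$, the uniform strategy averages out the noise and earns almost 1, while strategies of bounded support earn about $1/2$. If $\delta=-d^{-1/4}$, the uniform strategy earns almost 0, while pure strategies still earn about $1/2$. So the leader controls the noise as well as the mean, and she cannot restrict herself to sparse strategies. Nor can she round her strategy to a grid: when ranges are narrow, an exponentially small change can reverse the follower's choice.

We scale the leader's payoffs to $[0,1]$ and measure error additively. Our results are as follows, where $k$ is the number of follower actions and $S$ is the input length.

| Prior | $k$ | Result |
|---|---|---|
| independent uniform ranges | any | error $\epsilon$ in randomized time $(S/\epsilon)^{O(k^2+k\log(1/\epsilon))}$ (Theorem 1) |
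| **arbitrary independent rows** | **fixed** | **randomized polynomial time for each fixed $\epsilon$ (Theorem 2)** |
| independent uniform ranges | unbounded | NP-hard to tell value $1-o(1)$ from $o(1)$ (Theorem 3) |
| linked uniform ranges | 4 | NP-hard to tell value $1-\epsilon$ from $\epsilon$ (Theorem 4) |
| arbitrary independent rows | 3 | inverse-polynomial error is NP-hard (Theorem 5) |

Theorem 2 is the main result. It needs no assumption on densities, moments, margins or the volumes of best-response regions.

Earlier work on continuous priors uses sampling, heuristics and branch-and-bound, without polynomial-time approximation guarantees [10, 15]. A sampled problem can be solved efficiently when the number of *leader* actions is fixed (see, *e.g.*, [13]). Gan *et al.* [8] give a quasi-polynomial scheme for a related worst-case model.

The closest result is by Daskalakis, De, Diakonikolas, Moitra and Servedio [4]. They maximize $\Pr(x\cdot X\ge\theta)$ over the simplex, where the coordinates of $X$ are independent Bernoulli variables with constant-bounded probabilities. This is a special case of our problem with $k=2$. Their scheme is faster on that case, while ours allows arbitrary distributions and any fixed number of comparisons. For stochastic knapsack and related problems, Li and Yuan [12] allow arbitrary distributions but relax the threshold, and De [6] keeps the threshold exact for restricted families of distributions.

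We borrow several ideas. Separating a few influential variables from the rest is central to [4, 6]. Dynamic programming over summaries of distributions appears in [2, 12], moment matching in [5], and maximum-volume bases in [1]. Approximating a sum by a Gaussian plus a compound Poisson variable is classical [9]. Our main new tool, Lemma 2, matches such summaries while preserving means exactly, and without knowing the scales on which the summaries are defined.

Section 2 gives definitions. Section 3 presents the algorithms, and Section 4 the hardness results. Proofs not given there are in the appendices.

## 2 Preliminaries

### 2.1 Notation and definitions

The leader has $d$ actions and the follower has $k\ge2$. The leader's matrix $A\in[0,1]^{d\times k}$ is rational and known. The follower's matrix $B$ is random. Their rows are $A_i$ and $B_i$.

After the leader commits to a mixed strategy $x$, the follower chooses an action $j$ that maximizes $(xB)_j$. He breaks ties by larger $(xA)_j$, and then by index. We write $U(x)$ for the leader's expected payoff and $\mathrm{OPT}=\sup_x U(x)$. A strategy is *$\epsilon$-optimal* if $U(x)\ge \mathrm{OPT}-\epsilon$. We study three Bayesian optimization problems.

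- *Range types (BORT).* $B_{ij}=c_{ij}+w_{ij}\xi_{ij}$, where $c_{ij}$ and $w_{ij}\ge0$ are given rationals and the $\xi_{ij}$ are independent and uniform on $[-1,1]$.
- *Independent rows (BOIR).* The rows $B_1,\dots,B_d$ are independent. Entries within a row may be correlated. The algorithm draws independent rational samples of $B$, and their bit length counts toward the input length.
- *Linked range types (BOLRT).* Each entry is a given affine function of a common set of symbols, which are independent and uniform on $[-1,1]$.

A *box* is a product of intervals of any kind, including points and unbounded intervals. For random vectors, let
$$\rho(X,X')=\sup_{R\text{ a box}}|\Pr(X\in R)-\Pr(X'\in R)|.$$
Adding the same independent vector to $X$ and $X'$ cannot increase $\rho$. Hence $\rho$ is subadditive over independent sums.

Let $m=\binom k2$, and let $Z_i\in\mathbb R^m$ list the differences $B_{ij}-B_{ij'}$ for $j<j'$. The follower chooses $j$ exactly when $\sum_i x_iZ_i$ lies in a box that depends only on $j$ and $xA$. Therefore
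$$xA=x'A\quad\Longrightarrow\quad |U(x)-U(x')|\le k\,\rho\Big(\sum_i x_iZ_i,\ \sum_i x'_iZ_i\Big).\tag{1}$$

We also use a *one-variable bound*. With everything else fixed, the leader's payoff is a step function of a single value $(xB)_j$ or entry $B_{ij}$, with at most three pieces. If that variable is independent of the others, changing its law by $\eta$ in the distance $\rho$ changes the expected payoff by at most $3\eta$.

### 2.2 Known results and techniques

A *bundling* is a family of mixed strategies, called bundles, with disjoint supports. A vector *uses* the bundling if it is a nonnegative combination of the bundles. Restricting the leader to a bundling gives a game with few leader actions, which standard methods solve.

**Lemma 1.** *Suppose we are given a list of bundlings with at most $C$ bundles each. From $N=\mathrm{poly}(d,k,1/\epsilon)$ samples of $B$ we can find, with probability at least $5/6$, a strategy within $\epsilon$ of the best one that uses a listed bundling. The time per bundling is $(Nk)^{O(C)}$ times a polynomial in the input length.*

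*Proof.* For any $x$ and $j$, the matrices for which the follower chooses $j$ form an intersection of $k-1$ open or closed halfspaces in $\mathbb R^{dk}$. Such sets have polynomial VC dimension. So, with probability $5/6$, the sample average is within $\epsilon/2$ of $U(x)$ for all $x$ at once [14].

Fix a bundling. In its $C$-dimensional coefficient space, take the hyperplanes on which two actions tie, either for the leader or for a sampled follower. Their arrangement has $(Nk)^{O(C)}$ faces, and the profile of responses is constant on each face. For each such profile, maximize the leader's average payoff subject to those responses being best responses. This is a linear program. Since ties favor the leader, the best of the solutions is optimal for the sample. ∎

We use two further published results.

- *Esseen's inequality* [7]. Let $Y_1,\dots,Y_d$ be independent real variables, and let $\tilde Y_i$ be the difference of two independent copies of $Y_i$. The probability that $\sum_iY_i$ lies in a given interval of length $s>0$ is $O\big((\sum_i\mathbb E\min(1,\tilde Y_i^2/s^2))^{-1/2}\big)$, with an absolute constant.
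- *Hardness of independent set* [16]. For each constant $\epsilon>0$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\epsilon}$ from those with independence number at most $n^\epsilon$.

## 3 Approximating Stackelberg strategies with few follower actions

Both algorithms have the following outline.

> **COMMIT**
> 1. Enumerate every small set $H$ of rows, the *head*. The other rows form the *tail*.
> 2. Run BUNDLE on the tail. Add each head row as a singleton to every resulting bundling.
> 3. Apply Lemma 1 to all these bundlings.

We must show that some listed bundling is used by a nearly optimal strategy.

### 3.1 Bundling the leader's actions

BUNDLE receives vectors $b_1,\dots,b_d\in\mathbb Q^n$, positive integers $K,D,G$, and a finite set $\Gamma\subset\mathbb Q_{\ge0}$ containing 0 and 1.

For a vector of *scales* $v\in\mathbb R^K_{\ge0}$, the *position* of a weight $t\ge0$ is the list of signs of $t-v_lg$, over all $l\le K$ and $g\in\Gamma$. BUNDLE also receives a polynomial-time rule that assigns to each row and each list of signs a *code* in $\{-G,\dots,G\}^D$. Let $\mathrm{code}_v(x)$ be the sum, over the rows $i$, of the code of row $i$ at the position of $x_i$.

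In our applications the scales depend on the unknown optimal strategy, so they are not part of the input.

**Lemma 2.** *Let $S$ bound $K$ and the input length. In time $(SG)^{O(D+K^2+Kn)}$,* BUNDLE *lists bundlings of $O(Kn)$ bundles each, with the following property. For every $v\in\mathbb R^K_{\ge0}$ and $x\in\mathbb R^d_{\ge0}$ there are $y,x'\in\mathbb R^d_{\ge0}$ such that:*

1. *$\mathrm{code}_v(y)=\mathrm{code}_v(x)$;*
2. *$x'$ arises from $y$ by multiplying at most $(3K+2)n$ coordinates by factors in $[1-1/G,\,1+1/G]$;*
3. *$\sum_i x'_ib_i=\sum_i x_ib_i$;*
4. *$x'$ uses a listed bundling.*

Put $K'=3K+2$. An *option* is a pair $(l,g)$ with $l\le K'$ and $g\in\Gamma$. It stands for the weight $v_lg$, where $v$ will be extended to $K'$ coordinates. Its *lifted vector* for row $i$ lies in $(\mathbb Q^n)^{K'}$ and has $gb_i$ in block $l$ and zeros elsewhere.

An *order table* records which scales are zero. It also records where each ratio of nonzero scales falls relative to the ratios of nonzero members of $\Gamma$. There are $|\Gamma|^{O(K^2)}$ tables, and the correct one determines the position of every option.

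> **BUNDLE**
> 1. Enumerate an order table, a set $F_0$ of at most $n$ rows, and a disjoint set $F$ of at most $K'n$ rows. Enumerate an option for each row of $F$, such that their lifted vectors are linearly independent.
> 2. For each remaining row, keep the options whose lifted vector is a combination of those of $F$ with coefficients in $[-1,1]$. The *key* of an option consists of its code and these coefficients, rounded down to multiples of $1/(dG)$.
> 3. By dynamic programming over the remaining rows, find one selection of options for every attainable sum of keys.
> 4. For each selection, output a bundling. The rows of $F_0\cup F$ are singletons. For each $l$, the rows whose option is $(l,g)$ for some $g>0$ form one bundle, with weights proportional to $g$.

*Proof.* There are at most $(2dG+1)^D(2d^2G+1)^{K'n}$ sums of keys. Together with the enumeration in Step 1, this gives the running time.

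Fix $v$ and $x$. For a small $\zeta>0$, append to $v$ the numbers $(1+\zeta)v_l$, $(1-\zeta)v_l$, $\zeta$ and $1/\zeta$. Positions still refer to the original scales. Each $x_i$ either equals an original breakpoint $v_lg$ or lies in an open gap between breakpoints, possibly the unbounded gap. So, if $\zeta$ is small enough, $x_i$ lies in a closed interval $I_i$ of constant position whose endpoints are weights of options. The interval may be a single point.

Let $z$ be a vertex of the polytope
$$\Big\{z\in\prod_i I_i:\ \sum_i z_ib_i=\sum_i x_ib_i\Big\}.$$
Then $\mathrm{code}_v(z)=\mathrm{code}_v(x)$. At most $n$ coordinates of $z$ are not endpoints; let these form $F_0$. Every other $z_i$ is the weight of an option, whose lifted vector we call $\hat b_i$.

Among these vectors choose a basis $(\hat b_f)_{f\in F}$ of their span that has maximum volume. By Cramer's rule, every $\hat b_i$ has coefficients in $[-1,1]$ in this basis.

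Consider the iteration that makes these choices and has the correct order table. The options of $z$ survive Step 2. So Step 3 finds a selection, with lifted vectors $\hat b'_i$, that has the same sum of keys. Let $y$ equal $z$ on $F_0\cup F$ and take the selected weights elsewhere. This gives (1). Since the rounded coefficients have equal sums,
$$\sum_{i\notin F_0\cup F}(\hat b_i-\hat b'_i)=\sum_{f\in F}\theta_f\hat b_f\qquad\text{with }|\theta_f|\le1/G.$$
Set $x'_f=(1+\theta_f)y_f$ on $F$, and $x'=y$ elsewhere. Then (2) and (4) hold. For (3), multiply block $l$ of the last equation by $v_l$ and add the blocks. ∎

### 3.2 Optimizing with ranges

For uniform ranges, logarithmically many power sums describe the noise contributed by the tail.

**Lemma 3.** *Let $h\ge2$, and let all variables $\xi$ below be independent and uniform on $[-1,1]$. Let $Y$ be a weighted sum of such variables, with at least $h$ weights that are at least 1. Suppose that $a_i,a'_i\in[0,1.1]$ and that $|\sum_i a_i^{2p}-\sum_i (a'_i)^{2p}|\le\eta$ for $p=1,\dots,h$. Then*
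$$\rho\Big(Y+\sum_i a_i\xi_i,\ Y+\sum_i a'_i\xi_i\Big)=O(\eta+2^{-h}).$$

The proof is in Appendix A.

**Theorem 1.** *For a BORT instance of length $S$, an $\epsilon$-optimal strategy can be found with probability at least $2/3$ in time $(S/\epsilon)^{O(k^2+k\log(1/\epsilon))}$.*

*Proof.* Take $h=\Theta(\log(k/\epsilon))$ and $G=\Theta(dhk/\epsilon)$, with large enough constants. If $d\le kh$, apply Lemma 1 to the bundling into singletons. Otherwise run COMMIT with heads of size at most $kh$, with $K=k$, and with
$$b_i=(1,A_i,c_i),\qquad \Gamma=\{0,1\}\cup\{a/(Gw_{ij}):\ a=1,\dots,G,\ w_{ij}>0\}.$$

We use the conventions $0/0=0$ and $s/0=\infty$ for $s>0$. The position of a weight $t$ tells us whether $tw_{ij}>v_j$. It also determines $\min(1,tw_{ij}/v_j)$ to within $1/G$. So we may let the code of row $i$ have the following $kh+1$ entries:

- a flag, equal to 1 if $tw_{ij}>v_j$ for some $j$, and 0 otherwise;
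- for each $j$ and each $p\le h$, an integer within $2h+1$ of $G\min(1,tw_{ij}/v_j)^{2p}$.

Now fix any strategy $x$. For each column $j$, put into the head the $h$ rows with the largest values of $x_iw_{ij}$, and let $v_j$ be the $h$th largest value. No tail row is flagged. Lemma 2 gives $y$ and $x'$ on the tail, and we extend $x'$ by keeping the head weights of $x$. Then $x'$ is a mixed strategy, $x'A=xA$, and $x'c=xc$. No row of $y$ is flagged, since the flags sum to zero.

Compare the noise in column $j$ under $x$ and $x'$. If $v_j=0$, the tail contributes no noise under either, so the laws agree. If $v_j>0$, divide by $v_j$. The head then has $h$ weights that are at least 1, and all tail weights are at most $1+1/G\le1.1$. By (1) and (2) of Lemma 2, the first $h$ even power sums of the tail weights differ by $O(dh/G)$. Lemma 3 gives
$$\rho\big((xB)_j,(x'B)_j\big)=O(dh/G+2^{-h}).$$

The columns are independent. Applying the one-variable bound to each column in turn gives $|U(x)-U(x')|\le\epsilon/2$.

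Each bundling has $O(k^2+kh)$ bundles, so Lemma 1, with error $\epsilon/4$, finishes the proof. To obtain rational samples for it, replace each range by $\Theta(dk/\epsilon)$ evenly spaced points. By the one-variable bound, this changes $U$ by at most $\epsilon/8$ at every strategy. ∎

### 3.3 Optimizing with arbitrary independent rows

Arbitrary distributions bring two new difficulties. A row may be usually small and occasionally enormous, so moments say little about it. The sum may also have atoms, in which case we cannot smooth the follower's decision. We therefore use a richer summary.

Fix $\beta\le1/2$ with $1/\beta$ an integer, and put $r=\beta^3$ and $J=m^2\beta^{-9}$. The summary depends on *units* $\sigma\in\mathbb R^m_{\ge0}$ and *cut points* $0<\gamma_1<\dots<\gamma_J$.

For $z\in\mathbb R^m$, write $\bar z_e=z_e/\sigma_e$, where $0/0=0$ and any other quotient by 0 is infinite. Call $z$ *small* if $|\bar z_e|\le r$ for all $e$, and *large* otherwise. The numbers $0,\pm\gamma_1,\dots,\pm\gamma_J$ divide the line into $4J+3$ points and open intervals. A *cell* is a product of $m$ of these pieces.

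For a random vector $X$, define
$$q_e(X)=\mathbb E\min(1,\bar X_e^2),\qquad q(X)=\sum_e q_e(X),\qquad X^{\mathrm s}=X\cdot\mathbf 1[X\text{ is small}].$$
The *profile* $\pi(X)$ lists:

- the numbers $q_e(X)$;
- the mean and covariance of $\bar X^{\mathrm s}$;
- for each cell, the probability that $X$ is large and lies in that cell.

Its dimension depends only on $m$ and $\beta$. We have $\Pr(X\text{ is large})\le q(X)/r^2$ and $\mathbb E\|\bar X^{\mathrm s}\|_2^2\le q(X)$. Hence
$$\|\pi(X)\|_\infty\le\sqrt{q(X)}/r^2\quad\text{whenever }q(X)\le1.\tag{2}$$

**Lemma 4.** *Let $\delta_0=\min\{r^6,\ \beta(4J+3)^{-m}\}$. Let $X_1,\dots,X_d\in\mathbb R^m$ be independent and finitely supported, with 0 a median of every coordinate. There are units and cut points for which $\sum_i q(X_i)\le m\beta^{-2}$ and the following holds.*

*Let $X'_1,\dots,X'_d$ be another such family, and let $T$ be a set of indices. Suppose that:*

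- *$X'_i$ has the law of $X_i$ for $i\notin T$;*
- *$q(X_i),q(X'_i)\le\delta_0$ for $i\in T$;*
- *$\|\sum_{i\in T}\pi(X_i)-\sum_{i\in T}\pi(X'_i)\|_\infty\le\delta_0$.*

*Then $\rho(\sum_iX_i,\sum_iX'_i)\le C_m\beta$, where $C_m$ depends only on $m$.*

The proof is in Appendix A. We can now prove the main result.

**Theorem 2.** *For every fixed $k$ and $\epsilon>0$, there is a polynomial-time algorithm that, with probability at least $2/3$, finds an $\epsilon$-optimal strategy for any BOIR instance with $k$ follower actions.*

*Proof.* It suffices to achieve error $4\epsilon$.

*Reducing to finite supports.* Boxes in $\mathbb R^m$ have VC dimension $2m$. So polynomially many samples ensure that, with probability $5/6$, the empirical law $\hat Z_i$ of every row satisfies $\rho(Z_i,\hat Z_i)\le\epsilon/(dk)$. Let $\hat U$ be the leader's payoff when the $\hat Z_i$ are drawn independently. By subadditivity, $|\hat U(x)-U(x)|\le\epsilon$ for all $x$. Write $\hat Z_i=c_i+W_i$, where $c_i$ is a rational coordinatewise median.

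*Parameters.* Choose $\beta$ with $kC_m\beta\le\epsilon$. Put $b_i=(1,A_i,c_i)$, so that $n=1+k+m$. The scales will be $v=(\sigma,\gamma)$, so that $K=m+J$. Choose a constant $\delta$, with $1/\delta$ an integer, such that
$$12\delta+2(3K+2)n\sqrt{12\delta}/r^2\le\delta_0.$$
Put $G=10md/(r\delta)$. Let $\Gamma$ consist of 0, 1 and the numbers $a/(G|w_e|)$, where $a=1,\dots,G$ and $w_e$ is a nonzero coordinate of an atom $w$ of some $W_i$.

*Codes.* Let $w$ be an atom of $W_i$. The position of $t$ determines the cell of $tw$. It determines whether $tw$ is small, because $rG$ is an integer. It also determines each $\min(1,t|w_e|/\sigma_e)$ to within $1/G$.

From the position we can therefore compute every entry of $\pi(tW_i)$ to within $5/G$, as a multiple of $1/G$ in $[-1,1]$. The code consists of $G$ times these estimates, together with a flag. The flag is 1 if the resulting estimate of $q(tW_i)$ exceeds $2\delta$, and 0 otherwise. That estimate has error at most $5m/G\le\delta$.

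Run COMMIT with heads of size at most $m\beta^{-2}/\delta$, applying Lemma 1 to the true prior. All exponents are constants, so this takes polynomial time.

*Correctness.* Fix any strategy $x$. Take the units and cut points that Lemma 4 gives for $X_i=x_iW_i$. The set $H=\{i:q(X_i)>\delta\}$ is one of the enumerated heads, and no row of its tail $T$ is flagged. Lemma 2 gives $y$ and $x'$ on $T$. Extend $x'$ by keeping the head weights of $x$. Then $x'$ is a mixed strategy with
$$x'A=xA,\qquad \sum_i x'_ic_i=\sum_i x_ic_i.$$

No row of $y$ is flagged, so $q(y_iW_i)\le3\delta$ on $T$. Since $x'_i\le2y_i$, we get $q(x'_iW_i)\le12\delta\le\delta_0$.

The total tail profiles of $x$ and $y$ differ by at most $10d/G\le\delta$ in each entry. The vectors $y$ and $x'$ differ in at most $(3K+2)n$ rows. By (2), their total profiles differ by at most $2(3K+2)n\sqrt{12\delta}/r^2$. So Lemma 4 applies with $X'_i=x'_iW_i$.

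The deterministic parts of $\sum_i x_i\hat Z_i$ and $\sum_i x'_i\hat Z_i$ are equal. Hence (1) gives $|\hat U(x)-\hat U(x')|\le\epsilon$, and so $U(x')\ge U(x)-3\epsilon$. Lemma 1 loses at most another $\epsilon$. ∎

**Corollary 1.** *Fix $\epsilon>0$. Given samples of arbitrary independent rational-valued variables $X_1,\dots,X_d$ and a rational threshold $\theta$, we can maximize $\Pr(\sum_i x_iX_i\ge\theta)$ over the simplex to within $\epsilon$ in randomized polynomial time.*

*Proof.* Take $B_i=(X_i-\theta,0)$ and $A_i=(1,0)$. ∎

## 4 Limits of approximation

The value of a given strategy can be estimated by sampling. So the results below also exclude the corresponding randomized algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The full reductions are in Appendix B.

### 4.1 Many follower actions

Independence alone does not make the problem tractable.

**Theorem 3.** *For every constant $\epsilon\in(0,1/2)$, it is NP-hard to distinguish BORT instances with $\mathrm{OPT}\ge1-d^{-1/2+\epsilon}$ from those with $\mathrm{OPT}\le d^{-1/2+\epsilon}$. This holds even if all ranges have the same width.*

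In the reduction, the desirable actions that the leader can make competitive form an independent set. They must outnumber a pool of undesirable actions. One consequence is that the exponent in Theorem 1 cannot be lowered to $k^{o(1)}$ for constant error, unless SAT has randomized algorithms with running time $2^{n^{o(1)}}$.

### 4.2 Linked ranges

A small number of follower actions does not suffice either, even when all the randomness is uniform.

**Theorem 4.** *For every constant $\epsilon\in(0,1/4)$, it is NP-hard to distinguish BOLRT instances with $\mathrm{OPT}\ge1-\epsilon$ from those with $\mathrm{OPT}\le\epsilon$, even with four follower actions. With three follower actions, it is NP-hard to distinguish $\mathrm{OPT}\ge1/2-\epsilon$ from $\mathrm{OPT}\le\epsilon$.*

Here two actions enforce a whole system of linear equations. Subject to those equations, the leader must maximize the variance of the remaining actions.

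### 4.3 Small error

For fixed $k$, Theorem 1 reaches inverse-polynomial error in quasi-polynomial time. Arbitrary independent rows are harder.

**Theorem 5.** *It is NP-hard to find a $d^{-13}$-optimal strategy for BOIR, even with three follower actions and explicitly listed row distributions.*

Thus Theorem 2 cannot be made fully polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Conclusion

When the follower has a fixed number of actions, independence across rows is enough to approximate the optimal commitment to any fixed additive error. If either condition is dropped, the problem is inapproximable even for uniform ranges. This answers the Bayesian ranges question of [11] for additive approximation.

The exponent in Theorem 2 is very large, and we do not propose that algorithm for practical use. It is open whether time $f(k,\epsilon)\cdot\mathrm{poly}(S)$ is possible, and whether BORT with fixed $k$ has a fully polynomial scheme. We also leave open multiplicative approximation for fixed $k$, and linked ranges with two follower actions.

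# APPENDIX

## A Omitted proofs from Section 3

**Proof of Lemma 3.** Let $f$ and $f'$ be the characteristic functions of $\sum_i a_i\xi_i$ and $\sum_i a'_i\xi_i$. The characteristic function of $Y$ has modulus at most $\min(1,\omega^{-h})$ at $\omega>0$. By Fourier inversion, the distance is at most a constant times
$$\int_0^\infty\min(1,\omega^{-h})\,|f(\omega)-f'(\omega)|\,\frac{d\omega}\omega .$$
The range $\omega\ge2$ contributes $O(2^{-h})$.

For $|u|<\pi$ we have $-\log(\sin u/u)=\sum_{p\ge1}\kappa_pu^{2p}$, where $\kappa_1=1/6$ and $0<\kappa_p\le2\pi^{-2p}$. For $\omega\le2$, write $f=e^{-P-R}$, where $P$ collects the terms with $p\le h$. Define $P'$ and $R'$ in the same way.

Put $V=\sum_i a_i^2$. Then $P\ge V\omega^2/6$. Since $(2.2/\pi)^2<1/2$, we also have $0\le R=O(2^{-h}V\omega^2)$. Hence
$$|f-e^{-P}|\le Re^{-P}=O\big(2^{-h}V\omega^2e^{-V\omega^2/6}\big).$$
The integral of this against $d\omega/\omega$ is $O(2^{-h})$, whatever the value of $V$. The same holds for $f'$. Finally, $|e^{-P}-e^{-P'}|\le|P-P'|=O(\eta\omega^2)$, which contributes $O(\eta)$. ∎

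**Proof of Lemma 4.** Constants in this proof depend only on $m$.

*Choosing the units.* If $\sum_i\Pr(X_{ie}\ne0)\le\beta^{-2}$, set $\sigma_e=0$. Otherwise, by continuity, we can choose $\sigma_e>0$ with $\sum_i q_e(X_i)=\beta^{-2}$. Thus $\sum_i q(X_i)\le m\beta^{-2}$. The hypothesis on profiles gives $\sum_i q(X'_i)\le2m\beta^{-2}$. It also gives $\sum_i q_e(X'_i)\ge\beta^{-2}/2$ whenever $\sigma_e>0$.

*Choosing the cut points.* Let $\lambda_i$ be the law of $X_i$ restricted to large outcomes. The measure $\sum_i\lambda_i$ has mass at most $m\beta^{-8}$. Sweep each of its $m$ marginals from left to right, and place a point whenever the mass since the previous point exceeds $\beta$. This uses at most $J$ points in all. Take their nonzero absolute values as cut points, adding others to reach $J$. Every open piece of the line now has mass at most $\beta$ in every marginal. Neither this choice nor that of $\sigma$ depends on $T$ or the $X'_i$.

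*Smoothing.* Let $\Xi$ have independent coordinates, where $\Xi_e$ is $\sigma_e$ times a variable with a fixed smooth density supported on $[-1,1]$. Define $\rho_\sigma(X,X')=\rho(X+\Xi,X'+\Xi)$, with $\Xi$ independent of both. This distance is at most $\rho$, and it is subadditive over independent sums.

If a real variable $Y$ has median 0, then, given $Y$, we have $|\tilde Y|\ge|Y|$ with probability at least $1/2$. So when $\sigma_e>0$, Esseen's inequality shows that $\sum_iX_{ie}$ lies in any given interval of length $2\sigma_e$ with probability $O(\beta)$. The same holds for $\sum_iX'_{ie}$. When $\sigma_e=0$, adding $\Xi$ does not move coordinate $e$.

Adding $\Xi$ therefore changes the probability of any box by $O(\beta)$, for either sum. Since the summands outside $T$ agree in law, it remains to prove
$$\rho_\sigma\Big(\sum_{i\in T}X_i,\ \sum_{i\in T}X'_i\Big)=O(\beta).\tag{3}$$

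*Replacing one summand.* Let $X$ be a summand with $q=q(X)\le r^6$. Let $\lambda$ be its law restricted to large outcomes, with mass $p\le q/r^2$. Let $N$ be Gaussian with the mean and covariance of $X^{\mathrm s}$. Let $P$ be an independent compound Poisson vector, namely the sum of the points of a Poisson process with intensity $\lambda$. We claim that
$$\rho_\sigma(X,N+P)=O(rq).\tag{4}$$

Fix a box $R$. Put $\varphi(z)=\Pr(z+\Xi\in R)$ and $\psi(z)=\mathbb E\varphi(z+N)$. In the variables $\bar z_e$ with $\sigma_e>0$, the derivatives of $\varphi$ of order at most three are $O(1)$. Both $X^{\mathrm s}$ and $N$ vanish in all other coordinates. We have
$$\mathbb E\|\bar N\|^2\le q,\qquad \mathbb E\|\bar N\|^3=O(q^{3/2}),\qquad \mathbb E\|\bar X^{\mathrm s}\|^3=O(rq).$$
Taylor's theorem now gives $\sup_z|\psi(z)-\varphi(z)|=O(\sqrt q)$. Because the first two moments of $X^{\mathrm s}$ and $N$ agree, it also gives $|\mathbb E\varphi(X^{\mathrm s})-\mathbb E\varphi(N)|=O(rq+q^{3/2})$. Moreover,
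$$\mathbb E\varphi(X)=\mathbb E\varphi(X^{\mathrm s})+\int(\varphi(z)-\varphi(0))\,d\lambda(z),$$
$$\mathbb E\varphi(N+P)=\mathbb E\varphi(N)+\int(\psi(z)-\psi(0))\,d\lambda(z)+O(p^2).$$
The difference is $O(rq+q^{3/2}+p\sqrt q+p^2)$. This is $O(rq)$ because $q\le r^6$, which proves (4).

Apply (4) to every summand on both sides of (3). The total error is $O(r\beta^{-2})=O(\beta)$. Each side is now the sum of one Gaussian vector and one independent compound Poisson vector.

*Comparing the Gaussian parts.* Their normalized means and covariances are entries of the total profiles, so they differ entrywise by at most $\delta_0$. Interpolate these parameters linearly. The derivative of the expectation of $\varphi$ along the path is the expectation of
$$\langle\Delta\text{mean},\nabla\varphi\rangle+\tfrac12\langle\Delta\text{cov},\nabla^2\varphi\rangle .$$
So the Gaussian parts are at $\rho_\sigma$-distance $O(\delta_0)=O(\beta)$.

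*Comparing the Poisson parts.* Let their intensities be $\Lambda=\sum_{i\in T}\lambda_i$ and $\Lambda'$. On any union of cells, these differ by at most $(4J+3)^m\delta_0\le\beta$.

Any box $R$ lies between two unions of cells, $R^-\subseteq R\subseteq R^+$, whose factors differ by at most two open pieces in each coordinate. Thus $\Lambda(R^+\setminus R^-)\le2m\beta$. It follows that $|\Lambda(R)-\Lambda'(R)|\le(2m+1)\beta$ for every box.

Let $P_t$ be compound Poisson with intensity $(1-t)\Lambda+t\Lambda'$. Then
$$\frac{d}{dt}\Pr(P_t\in R)=\mathbb E\big[(\Lambda'-\Lambda)(R-P_t)\big]-(\Lambda'-\Lambda)(\mathbb R^m)\Pr(P_t\in R).$$
Both terms are $O(\beta)$, since $R-P_t$ and $\mathbb R^m$ are boxes. So the Poisson parts are at distance $O(\beta)$, and (3) follows by subadditivity. ∎

## B Omitted proofs from Section 4

In these reductions the leader gets 1 if the follower chooses a *good* action, and 0 otherwise. The input graph has $n$ vertices, with $n$ large, and independence number $\alpha$. We write $x(Q)=\sum_{v\in Q}x_v$.

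**Proof of Theorem 3.** It is NP-hard to distinguish $\alpha\ge s:=\lceil n^{1-\epsilon/2}\rceil$ from $\alpha\le n^{\epsilon/2}$. Put $t=\lceil\sqrt n\rceil$.

The leader has one action per vertex, so $d=n$. Every range has half-width 1. We specify each column by its mean against $x$; the centers of the ranges are these means at pure strategies.

- For each vertex $v$, a good action has mean $6(sx_v-1)$.
- There are $t$ *decoys*, each with mean 0.
- For each set $Q$ that is a single vertex or an edge, a *guard* has mean $(n^2+6)(s\,x(Q)-1)-2$.

Against any $x$, the noise terms of the columns are independent, identically distributed and contained in $[-1,1]$. Their density is at most $n/2$, because some $x_v\ge1/n$.

Suppose $\alpha\ge s$, and let $x$ be uniform on an independent set of size $s$. Its $s$ good actions and the $t$ decoys have mean 0. Every other action has mean at most $-2$ and is almost surely not chosen. Hence $U(x)=s/(s+t)\ge1-n^{-1/2+\epsilon}$.

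Suppose $\alpha\le n^{\epsilon/2}$. Fix any $x$ and put $\Delta=\max_Q s\,x(Q)-1$. Every good action has mean at most $6\Delta$.

If $\Delta>4/n^2$, some guard always pays at least $(n^2+6)\Delta-3>6\Delta+1$, so $U(x)=0$.

Otherwise, the good action for $v$ is chosen with positive probability only if its mean exceeds $-2$, that is, only if $sx_v>2/3$. Such vertices form an independent set, since $4/3>1+4/n^2$. Each of these actions has mean at most $24/n^2$. It therefore beats all the decoys with probability at most $1/(t+1)+12/n$. So
$$U(x)\le\alpha\,(n^{-1/2}+12/n)\le n^{-1/2+\epsilon}.\qquad∎$$

**Proof of Theorem 4.** We may take $\epsilon$ rational. Put $c=\lceil8/\epsilon^3\rceil$, $\epsilon'=1/(2c+2)$, $u=\lfloor n^{(1-\epsilon')/2}\rfloor$, $s=u^2$ and $\theta=\epsilon/(2u)$. It is NP-hard to distinguish $\alpha\ge s$ from $\alpha\le n^{\epsilon'}$.

Let $Q$ range over the nonempty cliques with at most $c$ vertices. There are polynomially many. The leader has an action for each vertex $v$, played with probability $x_v$, and an action for each $Q$, played with probability $y_Q$. The symbols are $\xi_v$ and $\xi_Q$. Put
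$$X=\sum_v x_v,\qquad R_Q=s\,(x(Q)+y_Q)-X.$$
The follower's two good actions pay him $\pm\sum_v x_v\xi_v-\theta X$. His other two actions pay $\pm\epsilon^{-1}\sum_Q R_Q\xi_Q$. These expressions are linear in the leader's strategy and affine in the symbols, so they define a BOLRT instance. The leader gets 1 exactly when
$$\Big|\sum_v x_v\xi_v\Big|-\theta X\ \ge\ \epsilon^{-1}\Big|\sum_Q R_Q\xi_Q\Big|.\tag{5}$$

Suppose $\alpha\ge s$. Put weight $X/s$ on each vertex of an independent set of size $s$, and set $y_Q=X/s-x(Q)\ge0$. Choose $X$ so that the weights sum to 1. Then every $R_Q$ is 0. So (5) fails only if a sum of $s$ symbols has absolute value below $\epsilon\sqrt s/2$. By the central limit theorem, this has probability at most $\epsilon\sqrt{3/(2\pi)}+o(1)\le\epsilon$.

Suppose $\alpha\le n^{\epsilon'}$, and fix any strategy. First assume that some nonzero $R_Q$ has $|R_Q|\ge X$. This includes the case $X=0$. Then (5) requires $|\sum_QR_Q\xi_Q|\le\epsilon X$, which has probability at most $\epsilon$.

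Otherwise $X>0$, and $x(Q)\le2X/s$ for all $Q$. Call $v$ *heavy* if $x_v>2X/(cs)$. The heavy vertices contain no clique of size $c$ and no independent set of size $\alpha+1$. By the Erdős–Szekeres bound for Ramsey numbers, there are at most $(\alpha+1)^{c-1}\le s/c$ of them. Therefore
$$\sum_v x_v^2\le\frac{2X^2}{cs}+\frac sc\Big(\frac{2X}s\Big)^2=\frac{6X^2}{cs}.$$
Each symbol has variance $1/3$. By Chebyshev's inequality, (5) has probability at most $2/(cs\theta^2)=8/(c\epsilon^2)\le\epsilon$.

For three actions, delete one good action. By symmetry this halves the payoff of the strategy in the first case, and it increases no payoff. ∎

**Proof of Theorem 5.** We reduce from unweighted MAX-CUT on a graph with a nonempty edge set $E$. Put $M=4n+4|E|$, $p=1/(10M^3)$ and $\mu=Mp$. Number the ordered pairs of adjacent vertices $e=1,\dots,2|E|$.

Each vertex $i$ has an independent variable $Y_i$, distributed as follows.

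- It takes each of the values 2 and 3 with probability $2p$.
- For each pair $e=(i,j)$, it takes the value $3\cdot100^e$ with probability $p$.
- For each pair $e=(j,i)$, it takes the value $2-2\cdot100^e$ with probability $p$.
- Otherwise it is 0.

The probabilities $\Pr(Y_i\ne0)$ sum to $\mu$. Row $i$ of the follower's matrix is $(0,\ 3nY_i-6,\ 6-3nY_i)$. One extra row is $(0,-6,6)$, so $d=n+1$. Only the first action is good. Writing $t_i=3nx_i$, we have
$$U(x)=\Pr\Big(\sum_i t_iY_i=6\Big).$$
The extra row makes every $t\in\{2,3\}^n$ feasible, and we read such a $t$ as a cut. For each such $t$, the outcomes with exactly one nonzero variable contribute the same amount,
$$P_1=\sum_i2p\prod_{j\ne i}\Pr(Y_j=0).$$

If some $t_i\notin\{2,3\}$, those outcomes contribute at most $P_1-p(1-\mu)$. Outcomes with two or more nonzero variables have probability at most $\mu^2<p(1-\mu)$. So in this case $U(x)<P_1$.

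Now let $t\in\{2,3\}^n$. The positive values of the terms $t_iY_i$ are among $4$, $6$, $9$, $6\cdot100^e$ and $9\cdot100^e$. The negative values are among $4-4\cdot100^e$ and $6-6\cdot100^e$. Two of these sum to 6 only if they are $6\cdot100^e$ and $6-6\cdot100^e$. These two values are available exactly when $e=(i,j)$ has $t_i=2$ and $t_j=3$.

So each cut edge contributes between $(1-\mu)p^2$ and $p^2$. Outcomes with three or more nonzero variables have probability at most $\mu^3=p^2/10$. Since $\mu|E|\le1/10$,
$$|U(x)-P_1-p^2\,\mathrm{cut}(t)|\le p^2/10.$$

Every $(p^2/4)$-optimal strategy therefore has $t\in\{2,3\}^n$ and gives a maximum cut. Finally, $M\le2d^2$, so $p^2/4\ge d^{-13}$ for large $d$. ∎
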